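# On the Dimension of a Face Exposed by Separating Two Tiles

Claude

*Autonomous unpublished manuscript*

**Abstract** Wright showed that two full-dimensional convex polyhedra in $\mathbb{R}^d$ with disjoint interiors are separated by a hyperplane containing a face of one of them of dimension at least $\lfloor d/2\rfloor$. This is optimal even for cubes. We show that the bound rises to $d-1$, for both polyhedra, when they belong to a locally finite tiling by rectangular boxes of arbitrary sizes and orientations. Examples show that the whole gain can be lost in small deformations of the cubical grid, in tilings by congruent half-cubes, in Voronoi tilings with congruent cells, and in cube packings with arbitrarily little uncovered volume. As an application, we prove Keller's conjecture for $d\le 6$ without assuming that the cubes are parallel.

**Keywords** Separating hyperplanes · Exposed faces · Tilings by boxes · Keller's conjecture

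## 1 Introduction

A convenient certificate that two convex polyhedra do not overlap is a facet whose hyperplane separates them. In dimension three and higher, such a facet need not exist. Wright [12] determined what can be guaranteed instead, and the full-dimensional case of his result reads as follows:

*Any two $d$-dimensional convex polyhedra in $\mathbb{R}^d$ with disjoint interiors have faces, lying in parallel separating hyperplanes, whose dimensions sum to at least $d-1$. In particular, one of these faces has dimension at least $\lfloor d/2\rfloor$.*

Neither bound can be raised in general. Wright's motivation came from tiling and packing, but his examples are isolated pairs of polyhedra. It is natural to ask how much more is true when the pair belongs to a tiling.

By a *tiling* we mean a locally finite family of $d$-dimensional convex polyhedra that have disjoint interiors and cover $\mathbb{R}^d$. A nonzero vector $\mathbf h$ is a *separating normal* for $\mathcal A$ and $\mathcal B$ if
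$$\max_{\mathbf x\in\mathcal A}\mathbf h\cdot\mathbf x\le\min_{\mathbf x\in\mathcal B}\mathbf h\cdot\mathbf x .$$
We write $\mathcal F_{\mathcal A}$ and $\mathcal F_{\mathcal B}$ for the faces on which these extrema are attained. The pair is *extremal* if neither of Wright's bounds can be exceeded, that is, if every separating normal satisfies
$$\dim\mathcal F_{\mathcal A}+\dim\mathcal F_{\mathcal B}\le d-1,\qquad \max\{\dim\mathcal F_{\mathcal A},\dim\mathcal F_{\mathcal B}\}\le\lfloor d/2\rfloor .$$

A *box* is a $d$-dimensional convex polyhedron, possibly unbounded, any two of whose facets are parallel or perpendicular. Its *axes* are the unit normals of its facets, taken up to sign. Two cubes can form an extremal pair, but in a tiling by boxes the situation is as good as it could be.

**Theorem 1** *In a tiling of $\mathbb{R}^d$ by boxes of arbitrary sizes and orientations, any two tiles have a common axis that is a separating normal. Thus $\dim\mathcal F_{\mathcal A}=\dim\mathcal F_{\mathcal B}=d-1$ for this normal. If all tiles are unit cubes, the axis can be chosen so that the two centers differ along it by a nonzero integer.*

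Such tilings need not consist of parallel layers. For instance, the standard tiling of $\mathbb{R}^4$ contains the nonoverlapping tubes
$$\mathbb{R}^2\times[0,1]^2,\qquad \mathbb{R}\times[0,1]\times\mathbb{R}\times[1,2],\qquad \mathbb{R}\times[1,2]^2\times\mathbb{R}.$$
Turning each through $45^\circ$ in its own unbounded plane gives a tiling in which no axis is common to all the cubes.

Our second result shows that slight changes in the hypothesis of Theorem 1 take us all the way back to Wright's bounds.

**Theorem 2** *Let $d\ge3$ and $0<\varepsilon<1$. An extremal pair, meeting in a single point, occurs in each of the following:*

(a) *some face-to-face tiling by parallelotopes that is the image of the standard cubical tiling under a homeomorphism $\Phi$ for which $\Phi-\mathrm{id}$ is $\varepsilon$-Lipschitz;*

(b) *some tiling by congruent copies of the half-cube $\{\mathbf x\in[0,1]^d: x_2\le x_1\}$;*

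(c) *the Voronoi tiling of some union of two cosets of a lattice;*

(d) *some packing of unit cubes whose complement in $\mathbb{R}^d$ has volume less than $\varepsilon$.*

Theorem 1 also bears on Keller's conjecture [5] that every tiling by translates of a cube contains two cubes sharing a complete facet. Perron [10] proved this for $d\le6$, and Brakensiek, Heule, Mackey and Narváez [1] proved it for $d=7$. It is false for $d\ge8$ [7, 9]. To our knowledge, the earlier positive results all assume that the cubes are parallel. We remove that assumption in Perron's range.

**Theorem 3** *For $d\le6$, every tiling of $\mathbb{R}^d$ by unit cubes of arbitrary orientations contains two cubes that share a complete facet.*

For rotated cubes, this leaves only $d=7$ undecided.

Theorem 1 is proved in Sect. 2, and the examples of Theorem 2 are given in Sect. 3. The last section proves Theorem 3.

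## 2 Proof of Theorem 1

The idea is to slide one tile into another while preserving the tiling.

**Lemma 1** *Given a tiling by boxes and a unit vector $\mathbf u$, let $\mathcal S$ be the family of tiles having $\mathbf u$ as an axis. Translating all members of $\mathcal S$ by the same multiple of $\mathbf u$, and leaving the other tiles fixed, yields a tiling. If the tiles are unit cubes, the same holds for the subfamily of $\mathcal S$ whose centers $\mathbf c$ have a prescribed value of $\mathbf u\cdot\mathbf c$ modulo $1$.*

*Proof* Call a line parallel to $\mathbf u$ *generic* if it misses all faces of tiles of dimension at most $d-2$ and all facets parallel to $\mathbf u$. There are countably many tiles, so almost every line parallel to $\mathbf u$ is generic. The tiles divide a generic line into a locally finite sequence of nondegenerate intervals.

Suppose that consecutive intervals lie in tiles $\mathcal P$ and $\mathcal Q$. Their common endpoint is relatively interior to a facet of each. Near that point the tiles are halfspaces with disjoint interiors, so the two facets lie in the same hyperplane. If $\mathbf u$ is an axis of $\mathcal P$, then this hyperplane, not being parallel to $\mathbf u$, is normal to $\mathbf u$. Hence $\mathbf u$ is also an axis of $\mathcal Q$. For unit cubes, the two values of $\mathbf u\cdot\mathbf c$ moreover differ by $1$.

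Let $\mathcal C$ be the union of the tiles to be translated. We have shown that every generic line meeting $\mathcal C$ lies in $\mathcal C$. These lines have dense union in the closed set $\mathcal C$, so $\mathcal C$ is invariant under translation along $\mathbf u$. The translated tiles therefore fill exactly the same set as before. $\square$

For an axis $\mathbf u$ of a box $\mathcal P$, put $I_{\mathbf u}(\mathcal P)=\{\mathbf u\cdot\mathbf x:\mathbf x\in\operatorname{int}\mathcal P\}$. The interior of $\mathcal P$ is described by the conditions $\mathbf u\cdot\mathbf x\in I_{\mathbf u}(\mathcal P)$. These conditions are independent because distinct axes are orthogonal.

Consider distinct tiles $\mathcal A$ and $\mathcal B$, and suppose that $I_{\mathbf u}(\mathcal A)$ meets $I_{\mathbf u}(\mathcal B)$ for every common axis $\mathbf u$. Then some $\mathbf b\in\operatorname{int}\mathcal B$ satisfies $\mathbf u\cdot\mathbf b\in I_{\mathbf u}(\mathcal A)$ for every common axis. For each remaining axis $\mathbf u$ of $\mathcal A$ in turn, use Lemma 1 to slide $\mathcal A$ until $\mathbf u\cdot\mathbf b\in I_{\mathbf u}(\mathcal A)$. This changes neither $\mathcal B$ nor the other intervals of $\mathcal A$. We end with a tiling in which $\mathbf b$ is interior to two tiles, a contradiction.

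Thus the two intervals are disjoint for some common axis. With the appropriate sign, that axis is a separating normal, and it exposes a facet of each box.

Now let the tiles be unit cubes, and let $\mathbf a$ and $\mathbf b$ be the centers of $\mathcal A$ and $\mathcal B$. Suppose that $\mathbf u\cdot(\mathbf b-\mathbf a)$ is a nonzero integer for no common axis. If $\mathbf u$ is an axis of $\mathcal A$ with $\mathbf u\cdot(\mathbf b-\mathbf a)\ne0$, then the subfamily in Lemma 1 that contains $\mathcal A$ does not contain $\mathcal B$. We may therefore slide $\mathcal A$ until $\mathbf u\cdot(\mathbf b-\mathbf a)=0$. Doing so for each such axis makes the centers coincide. This contradiction completes the proof.

Theorem 1 describes exactly which pairs of boxes occur in tilings by boxes. Indeed, given a separating hyperplane normal to a common axis, we can cut each of its two halfspaces along the facet hyperplanes of the box it contains.

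For parallel cubes, the integrality assertion is Keller's theorem [5], and sliding is its classical proof (see also [4]). The additional observation here is that an axis propagates along lines in its own direction, so that sliding remains possible without parallelism.

## 3 Examples Showing Where the Bound Cannot Be Improved

Throughout, $\mathbf e$ is the vector of all ones and $\mathbf e^{(j)}$ is the $j$th coordinate vector.

### 3.1 A Small Deformation of the Cubical Grid

For $0<\delta<1$, let $\mathbf W$ be the matrix that maps $(f(1),\dots,f(d))$ to $(f(1+\delta),\dots,f(d+\delta))$ for every polynomial $f$ of degree less than $d$. Choose $\delta$ so small that $\|\mathbf I-\mathbf W\|\le\varepsilon$ in operator norm. Writing $\mathbf x=\mathbf x^+-\mathbf x^-$ in terms of positive and negative parts, define
$$\Phi(\mathbf x)=\mathbf x^+-\mathbf W^T\mathbf x^-=\mathbf x+(\mathbf I-\mathbf W^T)\mathbf x^- .$$
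Then $\Phi-\mathrm{id}$ is $\varepsilon$-Lipschitz, so $\Phi$ is a homeomorphism of $\mathbb{R}^d$. It is linear on each orthant, and so carries the standard tiling to a face-to-face tiling by parallelotopes.

The tiles $\mathcal A=-\mathbf W^T[0,1]^d$ and $\mathcal B=[0,1]^d$ meet only at the origin. Their separating normals are the nonzero vectors with $\mathbf h\ge\mathbf 0$ and $\mathbf W\mathbf h\ge\mathbf 0$. Equivalently, $h_j=f(j)$ for a nonzero polynomial $f$ of degree less than $d$ that is nonnegative at the $2d$ nodes
$$1<1+\delta<2<2+\delta<\dots<d<d+\delta .$$
Here $\dim\mathcal F_{\mathcal B}$ counts the integer nodes at which $f$ vanishes, and $\dim\mathcal F_{\mathcal A}$ counts the other nodes at which it vanishes. The sum is therefore at most $d-1$.

To bound the individual dimensions, we use the parity argument behind Gale's evenness condition [3]. Consider a maximal run of consecutive nodes at which $f$ vanishes, and suppose that it contains $k$ integer nodes. Its length is at least $2k-1$, and at least $2k$ if it contains the last node. If it contains neither end node, then $f$ is positive at the two flanking nodes. The number of roots between these, counted with multiplicity, is then even and hence at least $2k$.

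Only a run containing the first node can thus account for fewer than $2k$ roots. Summing over runs gives $2\dim\mathcal F_{\mathcal B}-1\le d-1$. Reversing the order of the nodes gives the same bound for $\mathcal F_{\mathcal A}$. This proves part (a).

### 3.2 Congruent Half-Cubes

We use the mechanism of Wright's second example [12, Sect. 3]. Suppose that $\mathcal A$ and $\mathcal B$ lie on opposite sides of a hyperplane $\mathcal H$. Say that they *cross* if their faces in $\mathcal H$ have complementary directions in $\mathcal H$ and a common relative interior point. Every separating hyperplane then contains that point, hence both faces, and so equals $\mathcal H$. A crossing pair meets in a single point, and it is extremal when one of the two faces has dimension $\lfloor d/2\rfloor$.

Let $\Sigma=\{(x_1,x_2):0\le x_2\le x_1\}$ be the $45^\circ$ sector. By a *wedge* we mean a set congruent to $\Sigma\times\mathbb{R}_+^a\times\mathbb{R}^{b}$ with $a+b=d-2$. Every wedge can be tiled by half-cubes.

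We claim that, for $1\le c\le d$, a halfspace can be cut into finitely many wedges and one further cone, in such a way that in suitable orthonormal coordinates the cone is $\mathbb{R}_+^c\times\mathbb{R}^{d-c}$ and the halfspace is
$$\nu_1x_1+\dots+\nu_cx_c\ge0,\qquad \nu_1,\dots,\nu_c>0 .$$
For $c=1$ no cut is needed. To pass from $c$ to $c+1$, cut the cone into the part where $x_c\ge|x_{c+1}|$ and two wedges. Then take $(x_c\pm x_{c+1})/\sqrt2$ as new coordinates. Both receive the coefficient $\nu_c/\sqrt2>0$, which proves the claim.

For $c\ge2$, the final cone is itself the union of two wedges. It can be tiled so that $\{\mathbf x\in[0,1]^d:x_2\le x_1\}$ is a tile. This tile meets the boundary of the halfspace exactly in the face $\{0\}^c\times[0,1]^{d-c}$.

Apply the construction to two opposite halfspaces, with $c=\lceil d/2\rceil$ in one and $c=\lfloor d/2\rfloor+1$ in the other. Both values lie between $2$ and $d$. The distinguished faces have dimensions $\lfloor d/2\rfloor$ and $d-1-\lfloor d/2\rfloor$. Moving one of the two tilings by a suitable isometry of its halfspace makes the distinguished tiles cross. This proves part (b).

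### 3.3 Voronoi Cells

The Voronoi cells of a single lattice are translates of a polytope $\mathcal V=-\mathcal V$. If $\mathcal V$ and $\mathcal V+\mathbf t$ do not overlap, then $\mathbf t\notin\operatorname{int}2\mathcal V$, so some facet normal of $\mathcal V$ separates them. With two cosets the Voronoi tiling is still face-to-face, and its symmetries still act transitively on the tiles, since a point reflection exchanges the cosets. Nevertheless, it can contain an extremal pair. Our example generalizes a compressed hexagonal close packing.

Let $m$ be the odd member of $\{d,d+1\}$, and choose positive multiples $\lambda_1,\dots,\lambda_d$ of $1/m$ with sum $1$. As $d\ge3$, each $\lambda_i$ is less than $1/2$. Equip $\mathbb{R}^d$ with the Euclidean norm $\|\mathbf x\|^2=\sum_i x_i^2/(1-2\lambda_i)$, and put
$$E=\{\mathbf x:\textstyle\sum_i x_i=0\},\qquad \Lambda=E\cap\mathbb{Z}^d,\qquad L=\{\mathbf x-\boldsymbol\lambda:\mathbf x\in\mathbb{Z}^d,\ \sum_i x_i=1\}.$$
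Then $L$ is a coset of $\Lambda$ in $E$, and its points satisfy
$$\|\mathbf x-\boldsymbol\lambda\|^2=\|\boldsymbol\lambda\|^2+1+\sum_i\frac{x_i(x_i-1)}{1-2\lambda_i}.$$
The shortest vectors of $L$ are therefore exactly the $\mathbf v_i=\mathbf e^{(i)}-\boldsymbol\lambda$. Let $r$ be their common length. Note that the linear dependencies among them are the multiples of $\boldsymbol\lambda$.

In the $d$-dimensional Euclidean space $E\times\mathbb{R}$, consider
$$X=(L\times2r\mathbb{Z})\cup\bigl(\Lambda\times(r+2r\mathbb{Z})\bigr),$$
a union of two cosets of $\Lambda\times2r\mathbb{Z}$. Its points nearest the origin are the $(\mathbf v_i,0)$ and $(\mathbf 0,\pm r)$. Let $\mathcal A$ and $\mathcal B$ be the Voronoi cells of $(\mathbf 0,-r)$ and $(\mathbf 0,r)$. Near the origin they coincide, respectively, with the simplicial cones
$$\{(\mathbf y,z):\langle\mathbf v_i,\mathbf y\rangle\le -rz\ \text{ for all } i\},\qquad \{(\mathbf y,z):\langle\mathbf v_i,\mathbf y\rangle\le rz\ \text{ for all } i\}.$$
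The further constraints $z\le0$ and $z\ge0$ are redundant because $\sum_i\lambda_i\mathbf v_i=\mathbf 0$. These cones, and hence the cells, meet only at the origin.

A separating normal has the form
$$\mathbf h=\sum_i p_i(\mathbf v_i,r)=\sum_i q_i(-\mathbf v_i,r),\qquad \mathbf p,\mathbf q\ge\mathbf 0 .$$
After scaling we have $\sum_i p_i=\sum_i q_i=1$, and then $\mathbf p+\mathbf q=2\boldsymbol\lambda$. The dimensions of $\mathcal F_{\mathcal A}$ and $\mathcal F_{\mathcal B}$ are the sizes of the disjoint sets $P=\{i:p_i=0\}$ and $Q=\{i:q_i=0\}$.

Now $2\sum_{i\in P}\lambda_i=\sum_{i\in P}q_i\le1$. Since $m$ is odd, this gives $\sum_{i\in P}\lambda_i\le(m-1)/(2m)$, and the same holds for $Q$. Consequently $|P|,|Q|\le(m-1)/2=\lfloor d/2\rfloor$, and $P\cup Q$ omits at least one index. This proves part (c). For odd $d$, the two cones are a linear image of Wright's first example.

### 3.4 Packings That Almost Tile

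Write points as $(\mathbf x,\mathbf y,z)\in\mathbb{R}^i\times\mathbb{R}^j\times\mathbb{R}$, where $i=\lfloor d/2\rfloor$ and $j=d-1-i$. Put
$$\mathcal A_0=[-\tfrac12,\tfrac12]^i\times[-1,0]^j\times[-1,0],\qquad \mathcal B_0=[0,1]^i\times[-\tfrac12,\tfrac12]^j\times[0,1].$$
Tile the halfspaces $z\le0$ and $z\ge0$ by integer translates of $\mathcal A_0$ and $\mathcal B_0$, respectively.

We first loosen each of these two cubes within its halfspace. Take coordinates in which the cube is $[0,1]^d$, and consider the nonoverlapping beams
$$[0,1]^{k-1}\times J\times[-1,2]^{d-k},\qquad 1\le k\le d,\quad J=(-\infty,0]\ \text{ or }\ [1,\infty).$$
Within each beam, push the cubes belonging to the halfspace outward by a distance $\delta<1$. The result is a packing, and a volume of at most $2d\,3^{d-1}\delta$ has been vacated. No other cube now overlaps the part of $[-\delta,1+\delta]^d$ lying in the halfspace. Choose $\delta$ so that the total volume vacated in both halfspaces is less than $\varepsilon$.

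Let $\mathbf R$ be a rotation of the $(\mathbf y,z)$ coordinates for which $\mathbf R^{-1}\mathbf e^{(d)}$ has positive $\mathbf y$ and $z$ entries. The cube $\mathcal A=\mathbf R\mathcal A_0$ lies in $z\le0$ and meets $z=0$ exactly in $[-\frac12,\frac12]^i\times\{\mathbf 0\}\times\{0\}$. We can take $\mathbf R$ so close to the identity that $\mathcal A$ fits in the cavity around $\mathcal A_0$.

Rotating the $(\mathbf x,z)$ coordinates in the same way replaces $\mathcal B_0$ by a cube $\mathcal B$ that meets $z=0$ exactly in $\{\mathbf 0\}\times[-\frac12,\frac12]^j\times\{0\}$. The cubes $\mathcal A$ and $\mathcal B$ cross, which completes the proof of Theorem 2.

## 4 Keller's Conjecture for Rotated Cubes

Suppose that $d\ge2$ and that no two cubes in some tiling of $\mathbb{R}^d$ by unit cubes share a complete facet. For $d\le 6$, we shall construct a tiling by parallel cubes with the same property, contradicting Perron's theorem.

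### 4.1 Reduction to a Coloring Problem

We adapt the usual encoding of cube tilings by words [2, 6]. Fix a sign for each axis once and for all, and call the set of $d$ axes of a cube its *frame*. Two frames with $d-1$ common axes are equal.

A *variable* is a pair $v=(\mathbf u,t)$, where $\mathbf u=\mathbf u_v$ is an axis and $0<t<1$. A *word* $w$ is a function into $\{\pm1\}$ from a finite set $S(w)$ of variables, called its *support*. Two words *conflict* if they take opposite values at some common variable. They are *twins* if they have the same support and differ at exactly one variable.

Choose a point $\mathbf x$ such that $\mathbf u\cdot(\mathbf c-\mathbf x)\ne0$ whenever $\mathbf c$ is the center of a cube and $\mathbf u$ is one of its axes. This holds for almost every $\mathbf x$. Consider the cubes satisfying $|\mathbf u\cdot(\mathbf c-\mathbf x)|<1$ for all their axes. Associate with each a word having one variable for each axis, by setting
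$$w(\mathbf u,t)=\begin{cases}+1&\text{if }\mathbf u\cdot(\mathbf c-\mathbf x)=t,\\-1&\text{if }\mathbf u\cdot(\mathbf c-\mathbf x)=t-1.\end{cases}$$
By the integrality assertion of Theorem 1, these words conflict pairwise. No two are twins, since twins come from cubes sharing a complete facet.

Among all assignments of signs to the variables that occur, let $[w]$ be the set of those extending $w$. These sets are disjoint, and each contains a fraction $2^{-d}$ of the assignments. There are thus at most $2^d$ words.

On the other hand, a cube contributes a word exactly when $\mathbf x$ lies in the concentric open cube of side $2$. The average number of words, as $\mathbf x$ ranges over a large ball, therefore tends to $2^d$. Since the number is an integer, we can fix $\mathbf x$ so that there are exactly $2^d$ words. Call this set of words $\mathcal W$.

The sets $[w]$ with $w\in\mathcal W$ now partition the assignments, so
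$$\sum_{w\in\mathcal W}\ \prod_{v\in S(w)}\bigl(1+w(v)z_v\bigr)=2^d$$
for every assignment $(z_v)$. Comparing coefficients gives
$$\sum_{w:\ S\subseteq S(w)}\ \prod_{v\in S}w(v)=0\qquad\text{for every nonempty set } S \text{ of variables.}\tag{1}$$

A set of words, each with $n$ variables, is *colorable* if its variables can be given $n$ colors so that every word has one variable of each color.

**Lemma 2** *If $\mathcal W$ is colorable, then $\mathbb{R}^d$ has a tiling by parallel unit cubes, no two of which share a complete facet.*

*Proof* Give the variables distinct numbers $a_v\in[0,1)$. Associate with $w$ the point whose $k$th coordinate is $a_v+(1+w(v))/2$, where $v$ is the variable of color $k$ in $w$. Use these points and their translates by $2\mathbb{Z}^d$ as centers of parallel unit cubes.

Any two centers differ by a nonzero integer in some coordinate. We therefore have a periodic packing of density one, which is a tiling. Two centers differing by a coordinate unit vector would come from twins. $\square$

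### 4.2 Construction of the Coloring

We need the following theorem of Kisielewicz [6, Theorem 2.7 in the arXiv version], stated there in the language of equivalent polybox codes:

*Let $V$ and $V'$ be disjoint nonempty sets of words whose union is colorable. Suppose that each set consists of pairwise conflicting words and contains no twins. If $\bigcup_{w\in V}[w]=\bigcup_{w\in V'}[w]$, then each set has at least $12$ words.*

This presupposes a coloring, so it cannot be applied directly to $\mathcal W$. The next lemma shows that nearly the same count survives without one.

**Lemma 3** *Every variable occurring in $\mathcal W$ occurs in at least $22$ words.*

*Proof* Fix a variable $v$, and divide the words containing $v$ into nonempty *classes* according to their frames.

Suppose first that there are at most three classes. Consider the axes belonging to more than one of their frames. Any two such axes lie in a common frame and are orthogonal, so there are at most $d$ of them. Give them distinct colors, and complete the coloring within each frame separately. Coloring variables by their axes shows that the words containing $v$ form a colorable set.

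Let $V$ and $V'$ consist of the words with $w(v)=1$ and $w(v)=-1$, respectively, with $v$ deleted. Each set is pairwise conflicting. The absence of twins in $\mathcal W$ implies that the two sets are disjoint and contain no twins. If an assignment extends a word containing $v$, then so does the assignment obtained by changing the sign of $v$, because a word without $v$ would cover both. Thus $V$ and $V'$ cover the same assignments. By Kisielewicz's theorem, $v$ occurs in at least $24$ words.

To treat more classes, call two frames *adjacent* if they have exactly $d-2$ common axes. We make the following claim.

*Every class has an even number of words, and at least four. If a class has exactly four words, then its frame is adjacent to the frames of four other classes, two of which are not adjacent to each other.*

Write $\pi(w)$ for the product of the values of $w$, and let $S$ be a support occurring in the class. By (1), the words with support $S$ are equally divided between $\pi=1$ and $\pi=-1$. This proves evenness. Two such words with opposite $\pi$ differ at an odd number of variables. As they are not twins, they differ at two or more variables besides $v$. Note also that, for $x\in S\setminus\{v\}$, every word whose support contains $S\setminus\{x\}$ belongs to the same class.

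Suppose that only two words have support $S$, and let them differ at distinct variables $x,y\ne v$. Their joint contribution to (1) for the set $S\setminus\{x\}$ is $\pm2$. Some other support in the class must therefore contain $S\setminus\{x\}$. The same is true of $S\setminus\{y\}$, and these two further supports are distinct, since otherwise they would equal $S$. The class then has at least six words.

A class with fewer than six words thus consists of four words with a single support $S$. Label them so that $\pi(w_1)=\pi(w_2)=1$ and $\pi(w_3)=\pi(w_4)=-1$. Applying (1) to $S\setminus\{x\}$ gives
$$w_1(x)+w_2(x)=w_3(x)+w_4(x)\qquad\text{for all }x\in S\setminus\{v\}.\tag{2}$$
Let $I$ and $J$ be the sets of variables other than $v$ at which $w_1$ differs from $w_3$ and from $w_4$, respectively. Each has at least two elements. By (2), the values of $(w_1,w_2,w_3,w_4)$ are $\pm(1,-1,-1,1)$ on $I$ and $\pm(1,-1,1,-1)$ on $J$. In particular, $I$ and $J$ are disjoint.

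For $x\in I$ and $y\in J$, the four words contribute
$$\sum_{k=1}^4\pi(w_k)w_k(x)w_k(y)=\pm4$$
to (1) for the set $S\setminus\{x,y\}$. Hence some word in another class has a support containing $S\setminus\{x,y\}$. Its frame $F_{xy}$ is obtained from the given frame by replacing $\mathbf u_x$ and $\mathbf u_y$ with two new axes in their plane.

Different pairs $(x,y)$ give different frames, all adjacent to the given one. If $x\ne x'$ and $y\ne y'$, then $F_{xy}$ and $F_{x'y'}$ have only $d-4$ common axes. This proves the claim.

Now suppose that there are at least four classes. If none has exactly four words, then $v$ occurs in at least $24$ words. Otherwise the claim provides at least five classes, so the number of words containing $v$ is even and at least $20$. Equality would require exactly five classes of four words each. Each of their frames would then be adjacent to all the other four, contrary to the claim. $\square$

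Our last lemma refines Rosenfeld's theorem [11] that $\mathbb{R}^d$ contains at most $2d$ vectors among any three of which two are orthogonal.

**Lemma 4** *Let $\mathbf u_1,\dots,\mathbf u_n$ be unit vectors in $\mathbb{R}^d$, with repetitions allowed, such that among any three some two are orthogonal. Then they can be partitioned into at most $d$ groups, each a singleton or a nonorthogonal pair.*

*Proof* Let $G$ be the graph joining nonorthogonal pairs. The neighbors of a vertex are mutually orthogonal, so Bessel's inequality gives $\sum_j(\mathbf u_i\cdot\mathbf u_j)^2\le2$ for each $i$. The Gram matrix $\boldsymbol\Gamma$ of any $k$ of the vectors therefore satisfies Rosenfeld's bound
$$\operatorname{rank}\boldsymbol\Gamma\ge\frac{(\operatorname{tr}\boldsymbol\Gamma)^2}{\operatorname{tr}\boldsymbol\Gamma^2}\ge\frac k2 .$$

Let $\mu$ be the size of a maximum matching in $G$. By the Tutte–Berge formula [8], there is a vertex set $Y$ with $2\mu=n+|Y|-o$, where $o$ is the number of odd components of $G-Y$. The components of $G-Y$ span mutually orthogonal subspaces. If their sizes are $k_1,k_2,\dots$, it follows that
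$$d\ge\sum_l\left\lceil\frac{k_l}2\right\rceil=\frac{n-|Y|+o}{2}=n-\mu .$$
The matched pairs and the unmatched vertices form exactly $n-\mu$ groups. $\square$

To finish the proof of Theorem 3, let $d\le6$. Since $3\cdot22>2^d$, Lemma 3 shows that among any three variables some two occur in a common word, and so have orthogonal axes. Lemma 4 then divides the variables into at most $d$ groups, none of which contains two variables of the same word. Every word has $d$ variables, so $\mathcal W$ is colorable. The tiling supplied by Lemma 2 contradicts Perron's theorem [10], and Theorem 3 follows.

For $d=7$, Lemmas 2–4 remain valid and the parallel case is known [1]. However, $22$ words out of $128$ are too few for the last step, and we do not know whether Theorem 3 holds in that dimension.
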